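\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb, enumerate}
\usepackage{natbib}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{On the Limit of the Approximate Stable Core in Finite-State Stochastic Cooperative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dynamic cooperative games in which the current allocation determines the distribution of the next stage game, and a coalition may split off at any time. Lehrer and Scarsini introduced the deterministic model and left the stochastic one open. We treat it when there are finitely many states, transitions are continuous on compact sets of allocations, and allocations may be drawn by lottery. No irreducibility or monotonicity is assumed, and the worth of the grand coalition may vary.

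We prove that the payoffs in the $\varepsilon$-stable core approach a limit set when $\varepsilon$ is small and, given $\varepsilon$, the discount factor is close to one. The limit may be empty and may depend on the initial state. It is the largest solution of a finite system of inclusions between convex sets, in which the discount factor does not appear. A similar result holds for a recursively defined credible core. For polyhedral games we also characterize the payoffs that a single policy supports, up to $\varepsilon$, for all large discount factors. The two answers differ already with two players and two states.

\bigskip
\noindent AMS Subject Classification: Primary 91A12, Secondary 91A15, 91A25.

\medskip
\noindent JEL classification: C71, C73.

\medskip
\noindent Keywords: stable core, credible core, stochastic game, patient players, exit distribution.
\end{abstract}

\section{Introduction}

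In a long partnership, today's division of the proceeds affects what the partners could achieve on their own tomorrow. \citet{LS} built a cooperative model of this feedback. They call a stream of allocations \emph{stable} if no coalition ever gains by leaving and running its own dynamic game. They characterize approximate stability for patient players when the dynamic is deterministic, the worth of the grand coalition is constant, and the next worth of each coalition is a continuous increasing function of its total share. Their paper ends with an open problem: to analyze games whose stage games are both endogenous and random.

We solve this problem for games with finitely many states, in the limit of patient players and small tolerance. Each state specifies a stage game. The law of the next state is an arbitrary continuous function of the allocation, which ranges over a compact set and may be drawn by lottery.

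The difficulty is that allocations may lock the game into a set of states, or let it escape at an arbitrarily slow rate. This rate can be tuned to the discount factor, so the current state may matter however patient the players are. Moreover, a coalition's constraint at one state restricts what can be promised at every state that leads to it. It is not clear that the stable payoffs converge at all.

Our main result, Theorem~\ref{th:main}, shows that the approximately stable payoffs do converge, and identifies their limit $W(\omega)$ at each state $\omega$. The family $W$ is the largest family of compact convex sets with two properties.
\begin{enumerate}[(a)]
\item $W(\omega)$ lies in the core of the static game that assigns to each coalition its long-run value from leaving at $\omega$.
\item For every set $D$ of states that contains $\omega$, each point of $W(\omega)$ is an average of long-run payoffs from \emph{staying} in $D$ and of expected $W$-payoffs upon \emph{exiting} $D$.
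\end{enumerate}
In (b), states where $W$ is empty are discarded, together with the allocations that may lead to them. The main work is to show that these tests, each applied to one set $D$ in isolation, suffice to build a policy that is approximately stable after every history it can reach.

It follows that the least tolerance at which the stable core is non-empty has a limit. In irreducible games the system collapses to a single static condition. The method also gives the limit of a recursively defined credible core (Theorem~\ref{th:credible}).

The policies in Theorem~\ref{th:main} depend on the discount factor, and this cannot be avoided. For polyhedral games, which include those with finitely many allocations, Theorem~\ref{th:uniform} determines what a single policy can achieve for all large discount factors. The only change is that the payoffs from staying must themselves lie in the cores of the states visited.

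\subsection{Existing literature}

The closest work is \citet{LS}, from which we take the solution concepts. Their deterministic model allows a continuum of stage games and ours has finitely many, so neither model contains the other. \citet{KPP} study sequential cores for a predetermined finite sequence of games, and \citet{HH} for games under exogenous uncertainty; see also the survey of \citet{GL}. \citet{Pre} gives conditions for a non-empty strong sequential core when the state follows an exogenous finite Markov chain. \citet{ACM} study time-consistent ways of distributing payoffs in cooperative Markov decision processes. \citet{ZCC} compute optimal policies under a participation constraint at every history, for a fixed horizon or discount factor.

In zero-sum stochastic games with finitely many states and actions, the discounted value converges \citep{BK} and the limit can be guaranteed uniformly \citep{MN}. With compact action sets convergence can fail \citep{Vig}, although it holds for a single unconstrained decision maker \citep{Ren}. The folk theorems of \citet{Dut}, \citet{FY} and \citet{HSTV} assume irreducibility, or limits that do not depend on the initial state. Without such assumptions the set of exact equilibrium payoffs may diverge \citep{RZ}. \citet{Sor} showed that limits of discounted equilibrium payoffs can differ from uniform ones. We know of no earlier description of the patient limit under coalitional constraints at every history that allows endogenous transitions with an arbitrary ergodic structure.

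Several of our tools are borrowed. Promised continuation payoffs are used as in \citet{APS}, and testing a set one direction at a time goes back to \citet{FL}. Exit distributions are central in \citet{Vie} and \citet{SV}. Communicating sets are the end components of \citet{dA}. \citet{ACKWW} bound achievable sets in undiscounted reachability games by the best exit from an end component, direction by direction, which is close in spirit to condition (b). Examining a limit function at its maximum is the viscosity technique that \citet{CLS} apply to repeated games.

Section~\ref{sec:example} gives an example and Section~\ref{sec:model} the model. Section~\ref{sec:core} defines the stable core and the system of inclusions, and Section~\ref{sec:limit} proves the main theorem. Uniform stability and the credible core are treated in Sections~\ref{sec:uniform} and~\ref{sec:credible}. Section~\ref{sec:final} collects some remarks.

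\section{A motivating example: A contest for leadership}\label{sec:example}

Two firms jointly earn $1$ per period and divide it into non-negative shares $x(1),x(2)$. In state $i$, firm $i$ is the technological leader. Shares finance research, so that firm $i$ leads in the next period with probability
\[
(1-\theta)x(i)+\theta/2,
\]
where $\theta\in[0,1]$ measures luck. If the partnership breaks up, the positions are frozen: the leader earns $2/3$ per period and the follower $1/3$. Stability therefore forces the continuation payoff to be $y^1=(2/3,1/3)$ in state $1$ and $y^2=(1/3,2/3)$ in state $2$.

Let $\theta=0$, and let $\delta$ be the discount factor. Give the follower the share $p=(1-\delta)/(3-2\delta)$ in every period. Since
\[
\tfrac23=(1-\delta)(1-p)+\delta\left[\tfrac23(1-p)+\tfrac13p\right],
\]
this policy is exactly stable. Leadership changes hands at a rate close to $1-\delta$, so each reign carries a substantial weight in present value.

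No payoff vector satisfies the firms in both states, and yet cooperation is stable. We shall see that the rotation has to be tuned: for small $\varepsilon$, no single policy is $\varepsilon$-stable for all large $\delta$. We shall also see that any fixed $\theta>0$ destroys stability for patient firms.

\section{Stochastic dynamic cooperative games}\label{sec:model}

\subsection{Dynamic of the game}

Let $N=\{1,\dots,n\}$ be the set of players and $\Omega$ a finite set of states. We write $x(T)=\sum_{i\in T}x(i)$. The Euclidean norm is $|\cdot|$, and $\Delta(D)$ is the set of probabilities on $\Omega$ that are carried by $D$. For every non-empty coalition $S$ and every state $\omega$ we are given
\begin{enumerate}[(a)]
\item a characteristic function $v^S_\omega$ with grand coalition $S$;
\item a non-empty compact set $X^S(\omega)\subseteq\R^S$ of allocations, each with $x(S)=v^S_\omega(S)$, for instance all those whose coordinates are at least a given bound;
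\item a continuous transition function $q^S(\omega,\cdot):X^S(\omega)\to\Delta(\Omega)$.
\end{enumerate}
These assumptions are in force throughout the paper.

At each stage the state $\omega$ is observed, and then coalitions decide whether to leave. If none does, an allocation $x\in X^N(\omega)$ is drawn and paid, and the next state has law $q^N(\omega,x)$. A coalition $S$ that leaves starts its own game, with data $X^S$ and $q^S$, at $\omega$. It never returns.

It is convenient to regard each of these games as a \emph{controlled chain}. This consists of a finite set $\Omega$, non-empty compact metric action sets $A(\omega)$, and continuous functions $g(\omega,\cdot):A(\omega)\to\R^d$ and $q(\omega,\cdot):A(\omega)\to\Delta(\Omega)$. The chain of $S$ has $A=X^S$, $q=q^S$ and $g(\omega,x)=x$. Statements about the game refer to the chain of $N$ unless another coalition is named.

\subsection{Policies and discounting}

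A \emph{history} is a sequence $h=(\omega_1,a_1,\dots,\omega_t)$. A \emph{policy} at $\omega_1$ assigns to each history starting at $\omega_1$ a finitely supported lottery on $A(\omega_t)$. A history is \emph{reachable} if it has positive probability. For a common discount factor $\delta\in(0,1)$, the \emph{continuation payoff} at a reachable history is
\[
\gamma_\delta(h)=\E\Big[(1-\delta)\sum_{s\ge t}\delta^{s-t}g(\omega_s,a_s)\,\Big|\,h\Big].
\]
The \emph{payoff} of the policy is $\gamma_\delta(\omega_1)$. We have
\begin{equation}\label{eq:rec}
\gamma_\delta(h)=\E\big[(1-\delta)g(\omega_t,a_t)+\delta\gamma_\delta(h,a_t,\omega_{t+1})\,\big|\,h\big].
\end{equation}

Let $w^\delta_\omega(S)$ be the supremum of $\gamma_\delta(\omega)(S)$ over the policies of the chain of $S$. This is what $S$ obtains by leaving at $\omega$. The limit
\[
w_\omega(S)=\lim_{\delta\to1}w^\delta_\omega(S)
\]
exists. This is known \citep[see][]{Ren}, and it also follows from Lemma~\ref{lm:threshold} below. We denote the core of the static game $w_\omega$ by
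\[
C(\omega)=\{y\in\R^N:\ y(N)=w_\omega(N),\ y(S)\ge w_\omega(S)\text{ for all }S\}.
\]

\section{The stable core and sustainable families}\label{sec:core}

\subsection{The stable core}

\begin{definition}[Stable core]
A policy at $\omega$ is in the \emph{$\varepsilon$-stable core} for the discount factor $\delta$ if
\[
\gamma_\delta(h)(S)\ge w^\delta_{\omega'}(S)-\varepsilon
\]
for every non-empty $S\subseteq N$ and every reachable history $h$, where $\omega'$ is the last state of $h$. The set of payoffs of these policies is $Y_{\delta,\varepsilon}(\omega)$. The \emph{stable core} is the case $\varepsilon=0$.
\end{definition}

The inequality for $S=N$ requires approximate efficiency after every reachable history.

\subsection{Sustainable families}

Fix a controlled chain. The expected payoffs and transitions that lotteries produce at $\omega$ form the compact convex set
\[
Z(\omega)=\conv\{(g(\omega,a),q(\omega,a)):a\in A(\omega)\}.
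\]
For a non-empty $D\subseteq\Omega$, the long-run payoffs from staying in $D$ form the set
\[
G(D)=\Big\{\sum_{\omega\in D}m(\omega)g_\omega:\ m\in\Delta(D),\ (g_\omega,p_\omega)\in Z(\omega),\ \sum_{\omega\in D}m(\omega)p_\omega=m\Big\}.
\]
It is compact, convex, possibly empty, and increasing in $D$.

For $L\subseteq\Omega$, let $A_L(\omega)$ be the compact set of actions with $q(\omega,a)\in\Delta(L)$. Let $D\subseteq L$. Whenever $\omega\in D$ and $a\in A_L(\omega)$ leaves $D$ with positive probability, condition $q(\omega,a)$ on $L\setminus D$. The closure of the set of laws so obtained is denoted by $P_L(D)$, and its elements are the \emph{exits} from $D$. An exit records where the chain goes, and ignores how long it waits.

A \emph{family} $W$ assigns a bounded, possibly empty set $W(\omega)\subseteq\R^d$ to each state. Its \emph{domain} is $L=\{\omega:W(\omega)\ne\varnothing\}$. Two families are \emph{$\eta$-close} if they have the same domain and their Hausdorff distance is at most $\eta$ at each state of the domain. For $p\in\Delta(L)$ put $pW=\sum_{\omega\in L}p(\omega)W(\omega)$, and let
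\[
H(D,W)=\conv\Big(G(D)\cup\bigcup_{p\in P_L(D)}pW\Big).
\]

\begin{definition}[Sustainable family]
A family $W$ of compact convex sets with domain $L$ is \emph{sustainable} if
\begin{equation}\label{eq:sust}
W(\omega)\subseteq H(D,W)\qquad\text{whenever }\omega\in D\subseteq L.
\end{equation}
\end{definition}

For $\lambda\in\R^d$, the \emph{$\lambda$-height} of $W$ is the function $u(\omega)=\max\{\lambda\cdot y:y\in W(\omega)\}$ on $L$. We write $p\cdot u=\sum_{\omega\in L} p(\omega)u(\omega)$. Since $H(D,W)$ is compact and convex, $W$ is sustainable if and only if, for every $\lambda$ and every non-empty $D\subseteq L$, with $c=\max_Du$,
\begin{equation}\label{eq:test}
\lambda\cdot\bar g\ge c\text{ for some }\bar g\in G(D),\quad\text{or}\quad p\cdot u\ge c\text{ for some }p\in P_L(D).
\end{equation}

\begin{lemma}\label{lm:largest}
Given closed convex sets $F(\omega)$, there is a largest sustainable family contained in $F$. It is the intersection of the families
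\[
W^0(\omega)=F(\omega)\cap G(\Omega),\qquad
W^{k+1}(\omega)=W^k(\omega)\cap\bigcap_{D:\ \omega\in D\subseteq L^k}H(D,W^k),
\]
where $L^k$ is the domain of $W^k$.
\end{lemma}

\begin{proof}
Let $W\subseteq F$ be sustainable, with domain $L$. Since $P_L(L)$ is empty, $W(\omega)\subseteq G(L)$ for $\omega\in L$, so $W\subseteq W^0$. Suppose that $W\subseteq W^k$, and let $D\subseteq L^k$ and $\omega\in D\cap L$. We have $G(D\cap L)\subseteq G(D)$ and $P_L(D\cap L)\subseteq P_{L^k}(D)$. Hence $W(\omega)\subseteq H(D\cap L,W)\subseteq H(D,W^k)$, and so $W\subseteq W^{k+1}$.

The domains $L^k$ are eventually constant, and on this domain the decreasing compact sets $W^k(\omega)$ converge to their intersection. For a fixed domain, $H(D,\cdot)$ is continuous. Therefore the intersection is sustainable.
\end{proof}

\section{The limit of the stable core}\label{sec:limit}

\subsection{The main result}

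Let $W^*$ be the largest sustainable family with $W^*(\omega)\subseteq C(\omega)$ for all $\omega$.

\begin{theorem}\label{th:main}
Consider a game with finitely many states, compact allocation sets and continuous transitions, in which policies may use lotteries. For every $\eta>0$ there is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$, the families $Y_{\delta,\varepsilon}$ and $W^*$ are $\eta$-close for all $\delta$ sufficiently close to $1$. In particular, for each state $\omega$ the following are equivalent:
\begin{enumerate}[{\rm (i)}]
\item $W^*(\omega)\neq\varnothing$;
\item for every $\varepsilon>0$, the $\varepsilon$-stable core at $\omega$ is non-empty for all large $\delta$;
\item for every $\varepsilon>0$, it is non-empty along some sequence $\delta\to1$.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas, which hold for any controlled chain. The first says that limits of continuation payoffs are sustainable.

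\begin{lemma}\label{lm:nec}
Let $\delta_k\to1$, and take a policy for each $k$. Let $Y_k(\omega)$ be the closed convex hull of its continuation payoffs $\gamma_{\delta_k}(h)$ at reachable histories ending in $\omega$. Along a subsequence, the families $Y_k$ have a common domain and converge to a sustainable family.
\end{lemma}

\begin{proof}
By compactness we may assume that the $Y_k$ have a common domain $L$ and converge to a family $W$ of compact convex sets. Fix $\lambda$ and a non-empty $D\subseteq L$. Let $u_k$ and $u$ be the $\lambda$-heights of $Y_k$ and $W$. Let $c_k=\max_Du_k$ be attained at $\omega_k$, and let $c=\max_Du$.

Suppose that the second alternative in \eqref{eq:test} fails. Since $P_L(D)$ is compact, there is $\kappa>0$ such that $p\cdot u_k\le c_k-\kappa$ for all $p\in P_L(D)$ and all large $k$. The policies use only actions in $A_L$. So by \eqref{eq:rec}, for each $\omega\in D$ there is $a_k(\omega)\in A_L(\omega)$ with
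\[
u_k(\omega)\le(1-\delta_k)\lambda\cdot g(\omega,a_k(\omega))+\delta_k\,q(\omega,a_k(\omega))\cdot u_k .
\]
Let $Q_k$ be the $D\times D$ matrix of transition probabilities under $a_k$. Put $e_k=\mathbf 1-Q_k\mathbf 1$ and $r_k(\omega)=\lambda\cdot g(\omega,a_k(\omega))-c_k$. Then, on $D$,
\[
(I-\delta_kQ_k)(u_k-c_k\mathbf 1)\le(1-\delta_k)r_k-\delta_k\kappa e_k,\qquad
(I-\delta_kQ_k)\mathbf 1=(1-\delta_k)\mathbf 1+\delta_ke_k .
\]
Let $\nu_k\ge0$ be the row of $(I-\delta_kQ_k)^{-1}$ indexed by $\omega_k$, and let $s_k$ be the sum of its entries. Multiplying both relations by $\nu_k$ gives
\[
0\le\delta_k\kappa\,\nu_k\cdot e_k\le(1-\delta_k)\nu_k\cdot r_k,\qquad
1=(1-\delta_k)s_k+\delta_k\nu_k\cdot e_k .
\]
Hence $1\le(1-\delta_k)s_k(1+\max_D|r_k|/\kappa)$, and $s_k\to\infty$.

The probabilities $m_k=\nu_k/s_k$ therefore satisfy $m_k(I-\delta_kQ_k)\to0$ and $m_k\cdot r_k\ge0$. Take limit points $m$ and $a(\omega)$ of $m_k$ and $a_k(\omega)$ along a common subsequence. The probability $\sum_\omega m(\omega)q(\omega,a(\omega))$ agrees with $m$ on $D$, and so equals $m$. Thus $\bar g=\sum_\omega m(\omega)g(\omega,a(\omega))$ belongs to $G(D)$, and $\lambda\cdot\bar g\ge c$.
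\end{proof}

The second lemma is the converse, and is the heart of the paper.

\begin{lemma}\label{lm:suf}
Let $W$ be sustainable with domain $L$, and let $\eta>0$. There is $\delta_0<1$ with the following property. For every $\delta\in(\delta_0,1)$, $\omega\in L$ and $y\in W(\omega)$, some policy at $\omega$ stays in $L$, has payoff within $\eta$ of $y$, and has continuation payoff within $\eta$ of $W(\omega')$ at every reachable history ending in any state $\omega'$.
\end{lemma}

In the proof a planner makes promises in a neighborhood of $W$, and pays a fine whenever she does not keep them exactly. We show that her largest total fine is small when $\delta$ is close to $1$. The neighborhood has a unique normal at each boundary point, so the worst promise singles out one direction. We apply \eqref{eq:test} near that direction.

\begin{proof}
Assume $L\ne\varnothing$. Put $\varepsilon=\eta/5$, and let $U(\omega)$ be the closed $\varepsilon$-neighborhood of $W(\omega)$ for $\omega\in L$. Let $K$ bound the norms of all stage payoffs and of all points of the sets $U(\omega)$. A \emph{plan} at $\omega\in L$ consists of a finitely supported lottery on $A_L(\omega)$ and a \emph{promise} $z(a,\omega')\in U(\omega')$ for each action $a$ in its support and each $\omega'\in L$. The symbol $\E$ denotes expectation over $a$ and the next state $\omega'$.

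\medskip
\noindent\emph{Step 1: for each $y\in U(\omega)$ there is a plan with $\E z=y$.}
We claim that $W(\omega)$ lies in the compact set $\conv\bigcup_{a\in A_L(\omega)}q(\omega,a)W$. Otherwise there are $\lambda$ and $\kappa>0$ such that the $\lambda$-height $u$ satisfies $q(\omega,a)\cdot u\le u(\omega)-\kappa$ for all $a\in A_L(\omega)$. Then no action stays at $\omega$ with probability one, so $G(\{\omega\})$ is empty. Moreover, every exit from $\{\omega\}$ has $p\cdot u\le u(\omega)-\kappa$. This contradicts \eqref{eq:test}. The claim gives the plan when $y\in W(\omega)$. In general, add the same vector of norm at most $\varepsilon$ to all promises.

\medskip
\noindent\emph{Step 2: the fine.}
Consider the equation
\begin{equation}\label{eq:fine}
f_\delta(\omega,y)=\inf_{\text{plans at }\omega}\Big\{\big|y-\E[(1-\delta)g(\omega,a)+\delta z]\big|+\delta\,\E f_\delta(\omega',z)\Big\}.
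\end{equation}
The right side defines a contraction on bounded functions of $\omega\in L$ and $y\in U(\omega)$. So there is a unique bounded solution, and it is non-negative. The contraction preserves convexity in $y$: mix two plans, and if both use an action, replace the two promises that follow it by their weighted average. Hence $f_\delta(\omega,\cdot)$ is convex. By the same argument, \eqref{eq:fine} extends it to a convex function on $\R^d$, which is $1$-Lipschitz.

Let $M_\delta$ be the maximum of $f_\delta(\omega,y)$ over $\omega\in L$ and $y\in U(\omega)$. Step 1 gives $M_\delta\le2K(1-\delta)+\delta M_\delta$, so $M_\delta\le2K$.

For each $(\omega,y)$ choose a plan within $(1-\delta)\varepsilon$ of the infimum. Starting from a given promise, these plans define a policy that stays in $L$, and a promise $y(h)$ at each reachable history. Let $J$ be the supremum of $|\gamma_\delta(h)-y(h)|-f_\delta(\omega,y(h))$ over reachable $h$, where $\omega$ is the last state of $h$. Equations \eqref{eq:rec} and \eqref{eq:fine} give $J\le(1-\delta)\varepsilon+\delta J$. Therefore
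\[
|\gamma_\delta(h)-y(h)|\le M_\delta+\varepsilon\quad\text{at every reachable }h.
\]
The conclusion of the lemma holds as soon as $M_\delta\le3\varepsilon$. It remains to prove that $M=\limsup_{\delta\to1}M_\delta$ is at most $2\varepsilon$.

Choose $\delta_k\to1$ such that $M_{\delta_k}\to M$ and $f_{\delta_k}$ converges locally uniformly to a function $f$. Each $f(\omega,\cdot)$ is convex and $1$-Lipschitz, and the maximum of $f$ over the sets $U(\omega)$ is $M$. Plans with a single action give, in the limit,
\begin{equation}\label{eq:jensen}
f\Big(\omega,\sum_{\omega'\in L}q(\omega')z(\omega')\Big)\le\sum_{\omega'\in L}q(\omega')f(\omega',z(\omega'))
\end{equation}
whenever $q=q(\omega,a)$ with $a\in A_L(\omega)$, and $z(\omega')\in U(\omega')$ for all $\omega'\in L$.

\medskip
\noindent\emph{Step 3: a set of states whose exits all lose height.}
By convexity, $M$ is attained at a boundary point of some $U(\omega)$. This point has the form $b+\varepsilon\lambda$, where $|\lambda|=1$ and $b$ maximizes $\lambda\cdot y$ over $W(\omega)$. Fix this $\lambda$, let $u$ be the $\lambda$-height of $W$, and put
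\[
D=\{\omega\in L:\ f(\omega,b+\varepsilon\lambda)=M\text{ for some }b\in W(\omega)\text{ with }\lambda\cdot b=u(\omega)\}.
\]
This set is non-empty. Take $\omega\in D$, a corresponding $b$, and a subgradient $\xi$ of $f(\omega,\cdot)$ at $b+\varepsilon\lambda$. Since $f(\omega,\cdot)\le M$ on the ball of radius $\varepsilon$ around $b$, the vector $\xi$ is an outer normal to that ball. Thus $\xi=s\lambda$ with $0\le s\le1$, and
\begin{equation}\label{eq:lower}
f(\omega,y)\ge M-\big(u(\omega)+\varepsilon-\lambda\cdot y\big)^+\qquad(\omega\in D,\ y\in\R^d).
\end{equation}

For each $\omega'\in L$ choose $b(\omega')\in W(\omega')$ with $\lambda\cdot b(\omega')=u(\omega')$, and let $z(\omega')=b(\omega')+\varepsilon\lambda$. Put $c=\max_Du$ and $D^*=\{\omega\in D:u(\omega)=c\}$. Choose $\kappa>0$ such that $f(\omega',z(\omega'))\le M-\kappa$ on $L\setminus D$, and $u\le c-\kappa$ on $D\setminus D^*$.

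Let $\omega\in D^*$, $a\in A_L(\omega)$ and $q=q(\omega,a)$. Inequalities \eqref{eq:jensen} and \eqref{eq:lower} give $(c-q\cdot u)^+\ge\kappa\,q(L\setminus D)$. If $q(L\setminus D)=0$, then $q\cdot u\le c$ by the definition of $c$. So in all cases
\[
q\cdot u-c\le-\kappa\,q(L\setminus D).
\]
We also have $q\cdot u-c\le2Kq(L\setminus D)-\kappa\,q(D\setminus D^*)$. Multiply the first inequality by $1+2K/\kappa$ and add the second. With $\kappa'=\kappa/(2+2K/\kappa)$ we obtain
\begin{equation}\label{eq:loss}
\sum_{\omega'\in L\setminus D^*}q(\omega')\big(u(\omega')-c\big)=q\cdot u-c\le-\kappa'q(L\setminus D^*).
\end{equation}

\medskip
\noindent\emph{Step 4: a recurrent class with a common promise.}
Let $F=\conv\bigcup_{\omega\in D^*}W(\omega)$. Its support function is convex, hence differentiable on a dense set. So there are $\lambda_j\to\lambda$ such that $\lambda_j\cdot y$ has a unique maximizer $b_j$ on $F$. Let $u_j$ be the $\lambda_j$-height of $W$, and put
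\[
c_j=\lambda_j\cdot b_j,\qquad D_j=\{\omega\in D^*:b_j\in W(\omega)\}.
\]
By uniqueness of $b_j$, the set $D_j$ is non-empty, $u_j=c_j$ on $D_j$, and $u_j\le c_j-\kappa_j$ on $D^*\setminus D_j$ for some $\kappa_j>0$. Also $u_j\to u$ and $c_j\to c$. For large $j$, \eqref{eq:loss} therefore gives
\[
q\cdot u_j-c_j\le-\kappa_j\,q(D^*\setminus D_j)-\tfrac12\kappa'q(L\setminus D^*)
\]
for all $q=q(\omega,a)$ with $\omega\in D_j$ and $a\in A_L(\omega)$. Hence every exit $p$ from $D_j$ has $p\cdot u_j\le c_j-\min(\kappa_j,\kappa'/2)$. By \eqref{eq:test} there is $g_j\in G(D_j)$ with $\lambda_j\cdot g_j\ge c_j$.

Pass to a subsequence on which $D_j$ is a fixed set $D'$, $b_j\to b$ and $g_j\to g'$. Then $b\in W(\omega)$ for all $\omega\in D'$, $\lambda\cdot b=c$, $g'\in G(D')$ and $\lambda\cdot g'\ge c$. The vector $g'$ is the mean payoff of a stationary policy under an invariant probability carried by $D'$. Decompose this probability over its recurrent classes. We find a recurrent class $E\subseteq D'$ whose long-run average payoff $\bar g$ satisfies $\lambda\cdot\bar g\ge c$. Let $\phi_\delta(\omega)$ be the discounted payoff of the stationary policy from $\omega\in E$. Then $\phi_\delta(\omega)\to\bar g$ as $\delta\to1$.

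\medskip
\noindent\emph{Step 5: staying in $E$ postpones the fine.}
For small $\tau>0$ put
\[
y=b+\varepsilon(1-2\tau)\lambda,\qquad y'=y+\tau(y-\bar g).
\]
Since $\lambda\cdot(y-\bar g)\le\varepsilon(1-2\tau)$,
\[
|y'-b|^2\le\varepsilon^2(1-2\tau)^2(1+2\tau)+4K^2\tau^2<\varepsilon^2
\]
when $\tau$ is small enough. So the segment $[y,y']$ lies in the interior of $U(\omega)$ for every $\omega\in E$.

Let $T$ be the largest integer with $\delta^{-T}\le1+\tau$, and define
\[
y_t(\omega)=\phi_\delta(\omega)+\delta^{-t}(y-\bar g)\qquad(\omega\in E,\ 0\le t\le T).
\]
This point is within $|\phi_\delta(\omega)-\bar g|$ of $[y,y']$, so it lies in $U(\omega)$ for large $\delta$. At $(\omega,y_t(\omega))$ with $t<T$, use the stationary lottery and promise $y_{t+1}(\omega')$. The first term in \eqref{eq:fine} then vanishes. Hence $f_\delta(\omega,y_0(\omega))\le\delta^TM_\delta$. Let $\delta=\delta_k\to1$ and use \eqref{eq:lower}:
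\[
M-2\varepsilon\tau\le f(\omega,y)\le\frac{M}{1+\tau}.
\]
Thus $M\le2\varepsilon(1+\tau)$. Letting $\tau\to0$ completes the proof.
\end{proof}

We now combine the two lemmas. A \emph{threshold system} $\ell$ specifies $\ell_\omega(T)\in\R\cup\{-\infty\}$ for each state $\omega$ and each non-empty set $T$ of coordinates. A policy \emph{respects} $\ell$ if $\gamma_\delta(h)(T)\ge\ell_\omega(T)$ for all $T$, all $\omega$ and all reachable $h$ ending in $\omega$. Let $Y_\delta[\ell](\omega)$ be the set of payoffs of the policies at $\omega$ that respect $\ell$. Let $W[\ell]$ be the largest sustainable family with $y(T)\ge\ell_\omega(T)$ for all $T$, all $\omega$ and all $y\in W[\ell](\omega)$.

\begin{lemma}\label{lm:threshold}
For every $\ell$ and $\eta>0$ there is $\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0)$ there is $\delta_0<1$ such that $Y_\delta[\ell']$ and $W[\ell]$ are $\eta$-close whenever $\delta>\delta_0$ and $\ell-2\varepsilon\le\ell'\le\ell-\varepsilon/2$.
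\end{lemma}

\begin{proof}
We claim that for some $\varepsilon_0>0$ and all large $\delta$, every point of $Y_\delta[\ell-2\varepsilon_0](\omega)$ is within $\eta$ of a point of $W[\ell](\omega)$, for every $\omega$. If not, there are a state $\omega$, factors $\delta_k\to1$, and policies at $\omega$ that respect $\ell-1/k$ and whose payoffs are not within $\eta$ of any point of $W[\ell](\omega)$. Lemma~\ref{lm:nec} gives a sustainable family that contains a limit point of these payoffs at $\omega$. This family satisfies the thresholds $\ell$, so it is contained in $W[\ell]$. This is a contradiction.

The claim gives one half of the assertion, because $Y_\delta[\ell']\subseteq Y_\delta[\ell-2\varepsilon_0]$. For the other half, apply Lemma~\ref{lm:suf} to $W[\ell]$ with tolerance $\min(\eta,\varepsilon/(2d))$. The resulting policies respect $\ell-\varepsilon/2$, and hence $\ell'$.
\end{proof}

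\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Lemma~\ref{lm:threshold} with $\ell\equiv-\infty$ to the chain of $S$. The sets of feasible payoffs converge to the family $W[-\infty]$ of that chain. So $w_\omega(S)$ exists, and is the maximum of $y(S)$ over $W[-\infty](\omega)$.

For the chain of $N$ we have $W[w]\subseteq W[-\infty]$. Every $y\in W[w](\omega)$ thus has $y(N)=w_\omega(N)$, and therefore $W[w]=W^*$. Finally, $Y_{\delta,\varepsilon}=Y_\delta[w^\delta-\varepsilon]$, and every entry of $w^\delta$ is within $\varepsilon/2$ of its limit when $\delta$ is large. Apply Lemma~\ref{lm:threshold} with $\ell=w$. The equivalences follow because the $\varepsilon$-stable core grows with $\varepsilon$.
\end{proof}

\subsection{Two consequences}

The number $e_\delta(\omega)=\inf\{\varepsilon>0:Y_{\delta,\varepsilon}(\omega)\ne\varnothing\}$ measures how far the game is from being stable.

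\begin{corollary}
Under the assumptions of Theorem~\ref{th:main},
\[
\lim_{\delta\to1}e_\delta(\omega)=\inf\{\alpha\ge0:W[w-\alpha](\omega)\ne\varnothing\}.
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lm:threshold} with $\ell=w-\alpha$. If $W[w-\alpha](\omega)$ is non-empty, then $\limsup e_\delta(\omega)\le\alpha$. If it is empty, then $\liminf e_\delta(\omega)>\alpha$.
\end{proof}

Call the game \emph{irreducible} if no non-empty proper subset of $\Omega$ can be made closed by a choice of allocations. Equivalently, $G(D)=\varnothing$ for all $D\ne\Omega$.

\begin{corollary}\label{cor:irr}
If the game is irreducible, then for every $\omega$
\[
W^*(\omega)=\{y\in G(\Omega):\ y(S)\ge\max_{\omega'}w_{\omega'}(S)\text{ for all }S\}.
\]
\end{corollary}

\begin{proof}
Let $W$ be sustainable with a non-empty domain $L$. Then $G(L)\ne\varnothing$, so $L=\Omega$. For any $\lambda$, the set of states that maximize the $\lambda$-height violates \eqref{eq:test} unless it is all of $\Omega$. So $W(\omega)$ is the same subset of $G(\Omega)$ at all states. Conversely, every constant family of compact convex subsets of $G(\Omega)$ is sustainable, because each proper subset of $\Omega$ has an exit. Now use $W^*=W[w]$.
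\end{proof}

\begin{example}
In the game of Section~\ref{sec:example}, $C(i)=\{y^i\}$. If $\theta>0$, the game is irreducible and $W^*$ is empty by Corollary~\ref{cor:irr}. If $\theta=0$, then $G(\{1\})=\{(1,0)\}$, and the only exit from $\{1\}$ leads to state $2$. The inclusion \eqref{eq:sust} for $D=\{1\}$ holds because $y^1=\frac12(1,0)+\frac12y^2$. The case $D=\{2\}$ is symmetric, and $G(\Omega)$ is the whole simplex. Hence $W^*(i)=\{y^i\}$.
\end{example}

\section{Uniform stability}\label{sec:uniform}

We now ask for a policy that does not depend on the discount factor.

\begin{definition}[Uniform stability]
A vector $y$ is a \emph{uniformly stable payoff} at $\omega$ if for every $\varepsilon>0$ there is a policy at $\omega$ that, for all $\delta$ close enough to $1$, is in the $\varepsilon$-stable core and has payoff within $\varepsilon$ of $y$.
\end{definition}

The game is \emph{polyhedral} if each $Z(\omega)$ is a polytope. This holds if the sets $X^N(\omega)$ are finite, or if they are polytopes on which the transitions are affine. A set $E\subseteq\Omega$ is \emph{communicating} if it is a recurrent class of some stationary policy. Put
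\[
R(E)=G(E)\cap\bigcap_{\omega\in E}C(\omega),\qquad
G^\circ(D)=\conv\bigcup\{R(E):E\subseteq D\text{ communicating}\}.
\]
Call a family of compact convex sets \emph{firm} if it satisfies \eqref{eq:sust} with $G^\circ$ in place of $G$. The sets $G^\circ(D)$ are compact, convex and increasing in $D$. So the proof of Lemma~\ref{lm:largest} gives a largest firm family $W^\circ$ contained in $C$.

\begin{theorem}\label{th:uniform}
In a polyhedral game with finitely many states, the set of uniformly stable payoffs at $\omega$ is $W^\circ(\omega)$. Some state has a uniformly stable payoff if and only if $R(E)\ne\varnothing$ for some communicating set $E$.
\end{theorem}

\begin{proof}
\emph{Uniformly stable payoffs lie in $W^\circ$.}
Let $y$ be uniformly stable at $\omega_1$, and take a policy for $\varepsilon=1/k$. There are countably many reachable histories. So along some sequence $\delta\to1$, each $\gamma_\delta(h)$ has a limit $\gamma(h)$. If $h$ ends in $\omega$, then $\gamma(h)$ belongs to
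\[
C_k(\omega)=\{z:\ z(N)\le w_\omega(N),\ z(S)\ge w_\omega(S)-1/k\text{ for all }S\}.
\]
Let $h_t$ be the random history at stage $t$. By \eqref{eq:rec}, $\gamma(h_t)$ is a bounded martingale. Let $\gamma_\infty$ be its limit, and let $E_\infty$ be the set of states visited infinitely often. We claim that, almost surely, $E_\infty$ is communicating and
\begin{equation}\label{eq:rest}
\gamma_\infty\in R_k(E_\infty),\quad\text{where }R_k(E)=G(E)\cap\bigcap_{\omega\in E}C_k(\omega).
\end{equation}

Each action at $\omega$ corresponds to a mixture of vertices of $Z(\omega)$. We may thus generate each transition by first drawing a vertex. From some stage on, only those pairs of a state and a vertex occur that occur infinitely often. By the conditional Borel--Cantelli lemma, almost surely every possible successor of such a pair lies in $E_\infty$. The play moves between any two states of $E_\infty$ using these pairs. So the stationary policy that mixes them uniformly has $E_\infty$ as a recurrent class.

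Clearly $\gamma_\infty\in C_k(\omega)$ for $\omega\in E_\infty$. Fix $E$, and let $\rho(h)$ be the probability, given $h$, that the state is outside $E$ now or later. By L\'evy's zero--one law, $\rho(h_t)\to0$ almost surely on $\{E_\infty=E\}$. Taking a limit of the discounted frequencies of states and actions after $h$, we can write $\gamma(h)=\sum_\omega m(\omega)g_\omega$, where
\[
m\in\Delta(\Omega),\quad (g_\omega,p_\omega)\in Z(\omega),\quad\sum_\omega m(\omega)p_\omega=m,\quad m(E)\ge1-\rho(h).
\]
By compactness, $\gamma_\infty\in G(E)$ almost surely on $\{E_\infty=E\}$. This proves the claim.

Let $Y_k(\omega)$ be the closed convex hull of the vectors $\gamma(h)$ with $h$ ending in $\omega$, and let $L_k$ be the domain of $Y_k$. Let $D\subseteq L_k$, let $h$ end in $D$, and let $\tau$ be the first later stage at which the state is outside $D$. By optional stopping,
\[
\gamma(h)=\E\big[\gamma_\infty 1_{\{\tau=\infty\}}+\gamma(h_\tau)1_{\{\tau<\infty\}}\,\big|\,h\big].
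\]
Split the second term according to the history and the action at stage $\tau-1$, and apply \eqref{eq:rest} to the first term. For $\omega\in D$ this gives
\[
Y_k(\omega)\subseteq\conv\Big(\bigcup_{E\subseteq D\text{ communicating}}R_k(E)\ \cup\bigcup_{p\in P_{L_k}(D)}pY_k\Big).
\]
Along a subsequence, $L_k$ is constant and $Y_k$ converges. The compact sets $R_k(E)$ decrease to $R(E)$. So the limit family is firm and contained in $C$, and it contains $y$ at $\omega_1$. Hence $y\in W^\circ(\omega_1)$.

\medskip
\noindent\emph{Points of $W^\circ$ are uniformly stable.}
Let $L$ be the domain of $W^\circ$. We build a larger chain with payoffs in $\R^N\times\R$. An allocation $x$ pays $(x,1)$ and has the same transition as before. For each communicating $E\subseteq L$ with $R(E)\ne\varnothing$, add an absorbing state $[E]$ with action set $R(E)$, at which the action $r$ pays $(r,0)$. At each $\omega\in E$, add an action that pays $(0,1)$ and leads surely to $[E]$.

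Consider the family that equals $W^\circ(\omega)\times\{0\}$ at $\omega$ and $R(E)\times\{0\}$ at $[E]$. It is sustainable. Indeed, let $\widetilde D$ be a subset of its domain, and let $D=\widetilde D\cap\Omega$. If $[E]\in\widetilde D$, then $R(E)\times\{0\}$ consists of payoffs from staying in $\widetilde D$. If $E\subseteq D$ and $[E]\notin\widetilde D$, then the point mass at $[E]$ is an exit from $\widetilde D$. Every element of $P_L(D)$ is also an exit from $\widetilde D$. So firmness of $W^\circ$ gives \eqref{eq:sust}.

Fix $y\in W^\circ(\omega_1)$ and $\eta\in(0,1/4)$. Apply Lemma~\ref{lm:suf} to this family and to the point $(y,0)$. We obtain a discount factor $\beta$ and a policy. Given a reachable history $h$ before absorption, let $\tau$ be the number of stages from $h$ on that are spent in $\Omega$. The last coordinate of the continuation payoff gives
\[
\E[1-\beta^\tau\mid h]\le\eta .
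\]
Choose $T$ with $\beta^T\le1/2$. Given any such $h$, the event $\tau>T$ has probability at most $1/2$. Hence $\E[\tau\mid h]\le2T$ for all such $h$. Let $(r,0)$, with $r\in R(E)$, be the random continuation payoff on entering an absorbing state $[E]$. If $K$ bounds the norms of the allocations, then $\E[r\mid h]$ is within $2K\eta$ of the first component of $\gamma_\beta(h)$. It is therefore within $(2K+1)\eta$ of $C(\omega)$, where $\omega$ is the last state of $h$. At the initial history it is within the same distance of $y$.

If $E$ is communicating, every point of $G(E)$ is a limit of average payoffs of stationary policies that have $E$ as a recurrent class. To see this, mix the invariant frequencies of states and actions that give the point with a small weight on those of one such policy. By compactness, finitely many such policies approximate all points of the sets $R(E)$ within $\eta$.

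In the original game, follow the policy above until it decides to move to some $[E]$. From that stage on, play one of these stationary policies on $E$ whose average payoff is within $\eta$ of $r$. Let $\delta$ be large. After the switch, continuation payoffs are within $2\eta$ of $r$, which lies in $C(\omega)$ for all $\omega\in E$. Before the switch, they are within $2\eta+4KT(1-\delta)$ of $\E[r\mid h]$.

The decision to switch need not be visible in the history. However, the conditional laws of the allocations given the history define a policy with the same law of play. Its continuation payoffs are averages of those just estimated, taken at the same state. Since $C(\omega)$ is convex, the estimates remain valid. Since $w^\delta\to w$ and $\eta$ is arbitrary, $y$ is uniformly stable.

\medskip
Finally, a firm family with a non-empty domain $L$ lies in $G^\circ(L)$, so some $R(E)$ is non-empty. Conversely, if $R(E)\neq\varnothing$, the family that equals $R(E)$ on $E$ and is empty elsewhere is firm, because every non-empty proper subset of $E$ has an exit within $E$.
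\end{proof}

\begin{example}
The game of Section~\ref{sec:example} with $\theta=0$ is polyhedral. We have $R(\{1\})=\{(1,0)\}\cap\{y^1\}=\varnothing$, and likewise $R(\{2\})=\varnothing$. Since $y^1\ne y^2$, the set $R(\Omega)$ is empty as well. So there is no uniformly stable payoff, although the stable core is non-empty for every $\delta$.
\end{example}

\section{The credible core}\label{sec:credible}

A coalition that leaves may in turn be abandoned by some of its members. \citet{LS} propose to count a threat only if it survives this risk. Their formal definition asks for stability in every subgame, and Theorem~\ref{th:main} applies to each subgame separately. Here we treat the recursive notion described in their introduction, which is in the tradition of \citet{BPW} and \citet{Ray}.

\begin{definition}[Credible core]
Fix $\delta$ and positive tolerances $\varepsilon_2,\dots,\varepsilon_n$. Every policy of a one-player coalition is \emph{credible}. Once credibility is defined for $T$, let $\widehat w^\delta_\omega(T)$ be the supremum of the total payoffs of its credible policies at $\omega$, with $\sup\varnothing=-\infty$. A policy of $S$ is credible if it respects the thresholds $\widehat w^\delta_\omega(T)-\varepsilon_{|S|}$ for all non-empty $T\subsetneq S$. The \emph{approximate credible core} consists of the credible policies of $N$.
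\end{definition}

Define families $\widehat W^S$ by the same recursion, without discounting or tolerances. That is, $\widehat W^S$ is the largest sustainable family of the chain of $S$ whose points at $\omega$ satisfy $y(T)\ge\widehat w_\omega(T)$ for all non-empty $T\subsetneq S$, where
\[
\widehat w_\omega(T)=\sup\{y(T):y\in\widehat W^T(\omega)\}.
\]

\begin{theorem}\label{th:credible}
Under the assumptions of Theorem~\ref{th:main}, let $\eta>0$. Choose $\varepsilon_n$ small enough, then each of $\varepsilon_{n-1},\dots,\varepsilon_2$ small enough given the preceding ones, and finally $\delta$ close enough to $1$. Then, for every $S$, the family of payoffs of the credible policies of $S$ is $\eta$-close to $\widehat W^S$.
\end{theorem}

\begin{proof}
We prove the statement for all $\eta$ and all coalitions of size at most $k$, by induction on $k$. For $k=1$ it is Lemma~\ref{lm:threshold} with $\ell\equiv-\infty$.

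Let $k\ge2$. For each $S$ of size $k$, apply that lemma to the chain of $S$, with $\ell_\omega(T)=\widehat w_\omega(T)$ for $T\subsetneq S$ and $\ell_\omega(S)=-\infty$. Take $\varepsilon_k$ below all the resulting numbers $\varepsilon_0$. Now use the induction hypothesis with $\min(\eta,\varepsilon_k/(2n))$ in place of $\eta$. For $|T|<k$, the numbers $\widehat w^\delta_\omega(T)$ and $\widehat w_\omega(T)$ are then either both $-\infty$ or within $\varepsilon_k/2$ of each other. So the thresholds that define credibility for $S$ lie between $\ell-2\varepsilon_k$ and $\ell-\varepsilon_k/2$, and the lemma applies.
\end{proof}

\section{Final remarks}\label{sec:final}

\subsubsection*{The fair core}
The fair core of \citet{LS} compares, at the initial stage only, the present value of each coalition's shares with that of its stage worths. For the version with expected present values, use the chain with payoff $g(\omega,x)=(x(S)-v^N_\omega(S))_S$. The $\varepsilon$-fair core at $\omega$ is non-empty for every $\varepsilon>0$ and all large $\delta$ if and only if the set $W[-\infty](\omega)$ of this chain contains a non-negative vector. This follows from Lemma~\ref{lm:threshold}, and uses only the convergence of feasible payoffs.

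\subsubsection*{Exact stability}
Suppose that $v^N_\omega(N)$ does not depend on $\omega$, so that every policy is efficient. Suppose also that some sustainable family satisfies $y(S)>w_\omega(S)$ for all its points $y$ at every state $\omega$ and all non-empty $S\ne N$. By Lemma~\ref{lm:suf}, the exact stable core is then non-empty for all large $\delta$ at every state in the domain of that family.

\subsubsection*{Lotteries}
If the sets $X^N(\omega)$ are convex and the transitions are affine, Theorem~\ref{th:main} also holds for policies without lotteries. In Step 2 of Lemma~\ref{lm:suf}, replace each plan by its mean allocation and by the conditional means of its promises given the next state. Since $f_\delta$ is convex, the fine does not increase. For general continuous transitions we do not know whether the limit exists without lotteries.

\subsubsection*{Computation}
In a polyhedral game each $G(D)$ is a polytope, and only the exits that come from vertices of the sets $Z(\omega)$ matter. The iteration of Lemma~\ref{lm:largest} then approximates $W^*$ from outside by polytopes. If $W^*(\omega)$ is empty, this is detected after finitely many steps. We do not claim that the iteration terminates in general.

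\subsubsection*{Infinitely many states}
Finiteness of $\Omega$ cannot simply be dropped. Let a single player move from state $k$ to state $k+1$, with worths given by a sequence of zeros and ones whose discounted averages diverge. The only policy is stable, and its payoff has no limit.

\end{document}
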